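\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pow}{\operatorname{pow}}
\newcommand{\risk}{\operatorname{risk}}

\title{Convex Tests in the Sparse Variance Contamination Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of detecting that a fraction $n^{-\beta}$ of a standard normal sample of size $n$ has standard deviation $n^{-\gamma}$. Arias-Castro and Huang (2018) showed that, when $1/2<\beta<1$ and $2\beta-1<\gamma<\beta$, detection is possible but the chi-squared and extremes tests fail. We show that every Bonferroni combination of tests with convex acceptance or rejection regions fails there too, unless it involves $\exp(\Omega(n^{\beta-\gamma}\log n))$ tests. A random construction matches this bound, down to the constant in the exponent when the level vanishes slowly. When the fraction is $c/\sqrt n$, no Bonferroni combination of $o(\sqrt n)$ such tests has a smaller limiting risk than the test based on the $\ell_1$ norm.
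\end{abstract}

\section{Introduction}

A common way of looking for rare effects is to compute a few norms of the data, such as the Euclidean norm and the maximum, and to combine the resulting tests. When this falls short, it is tempting to try other norms, or more of them. We determine how far this can go when the effect is a drop in variance, in the asymptotic framework of Ingster \cite{ingster} and Donoho and Jin \cite{dj}.

The model is that of Arias-Castro and Huang \cite{ah}. Let $P:=\cN(0,1)$, $Q:=\cN(0,\sigma^2)$ and $F:=(1-\eps)P+\eps Q$. Having observed $X=(X_1,\dots,X_n)$, we test
\begin{equation}\label{problem}
\mathcal H_0: X\sim \P_0:=P^n \quad\text{versus}\quad \mathcal H_1: X\sim\P_1:=F^n .
\end{equation}
Unless stated otherwise,
\begin{equation}\label{param}
\eps=n^{-\beta},\qquad \sigma=n^{-\gamma},\qquad \beta\in(1/2,1)\text{ and }\gamma>0\text{ fixed}.
\end{equation}
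It is shown in \cite{ah} that the detection boundary is then $\gamma=2\beta-1$, and that the higher criticism attains it. The chi-squared test is powerless, and the extremes test, which uses $\min_i|X_i|$ and $\max_i|X_i|$, has the larger boundary $\gamma=\beta$.

The last two tests belong to a much wider class. A {\em convex test of order $M$} is a test whose rejection region has the form
\begin{equation}\label{R}
R=K_0^c\cup K_1\cup\dots\cup K_M,\qquad K_0,\dots,K_M\subset\R^n\text{ convex and Borel}.
\end{equation}
The sets may depend on $(n,\eps,\sigma)$ and need not have any symmetry. Here are some examples.
\begin{itemize}
\item The {\em chi-squared test} has order 1, with $K_0$ and $K_1$ two balls.
\item The {\em extremes test} has order $n$, with $K_0$ a cube and $K_1,\dots,K_n$ slabs.
\item A {\em combination} that rejects when one of $M$ convex statistics leaves a prescribed interval has order $M$. The statistics can be arbitrary seminorms, for instance $\ell_p$ norms with $p\ge1$, scan statistics, or sums of the largest $|X_i|$. Adding upper-tail tests based on other convex statistics does not increase the order.
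\end{itemize}
The {\em nominal level} of \eqref{R} is the one given by Bonferroni's method, $\ell(R):=\P_0(K_0^c)+\sum_{j=1}^M\P_0(K_j)$. For $M\ge1$ and $\alpha\in(0,1)$, which may depend on $n$, define
\[
\pow(M,\alpha):=\sup\{\P_1(R):\ell(R)\le\alpha\},\qquad \risk(M):=\inf\{\ell(R)+\P_1(R^c)\},
\]
both over convex tests of order $M$. A half-space through the origin, or more generally a convex cone $\{x:|x_2|\le t x_1\}$, already shows that there are nontrivial such tests at small levels. We call the class asymptotically powerless if $\risk(M)\to1$.

Convexity is no obstacle when $\sigma>1$, since the log-likelihood ratio is then convex. Nor is it one, to first order, when $\beta<1/2$, since the chi-squared test then attains the boundary \cite{ah}. For $\sigma=n^{-\gamma}$ and sparser contaminations we find the following.
\begin{enumerate}
\item[(a)] {\em Below the extremes boundary} ($2\beta-1<\gamma<\beta$). Convex tests are asymptotically powerless if $\log M=o(n^{\beta-\gamma}\log n)$, while $\risk(M)\to0$ if $\log M\gg n^{\beta-\gamma}\log n$. If $\alpha\to0$ with $\log(1/\alpha)\le n^{o(1)}$, the limit of $\pow(M,\alpha)$ jumps from 0 to 1 at
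\begin{equation}\label{threshold}
\log M\sim\gamma\, n^{\beta-\gamma}(\log n)\log(1/\alpha).
\end{equation}
In particular, no Bonferroni combination of polynomially many convex tests improves on the boundary of the extremes test.
\item[(b)] {\em Above the extremes boundary} ($\gamma>\beta$). Convex tests are asymptotically powerless if $M=o(n^\beta)$, while $\risk(M)\to0$ if $M\gg n^\beta$.
\item[(c)] {\em Between dense and sparse} ($\eps=c/\sqrt n$). If $M=o(\sqrt n)$, then $\risk(M)\to2\Phi(-c/\sqrt{2\pi-4})$, where $\Phi$ is the standard normal distribution function. The limit is attained by rejecting for small values of $\sum_i|X_i|$. The efficiency of this test relative to the chi-squared test is $4/(\pi-2)\approx3.5$.
\end{enumerate}
These statements concern the nominal level. For sets that are invariant under sign changes of the coordinates, we also prove a lower bound in terms of the true level. It has the same order as in (a) when $\gamma>1/2$, and is weaker otherwise.

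Earlier work on heteroscedastic and general sparse mixtures \cite{cjj,cw,ah,ahv} bounds either all tests or one test at a time. We are not aware of a previous bound for the class \eqref{R} inside the detectable region, even for $M=1$. Combinations of norms have been studied for shifts in mean, notably by Fan, Liao and Yao \cite{fly} and by Kock and Preinerstorfer \cite{kp}, who characterize the consistency of $\ell_p$ tests and construct a combination dominating all of them. On the geometric side, De, Nadimpalli and Servedio \cite{dns} bound the number of half-spaces needed to approximate a convex set in Gaussian space, whereas our pieces are arbitrary convex sets. Our lower bounds use Pr\'ekopa's theorem to tensorize an inequality, as Maurey does for the convex property $(\tau)$ \cite{maurey}. The construction in (a) adapts the random formula of Talagrand \cite{talagrand}, which O'Donnell and Wimmer \cite{ow} used to approximate the majority function.

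\section{Lower bounds}

The second moment method is of no help here, as $\P_0$ and $\P_1$ are asymptotically singular. We instead construct a product distribution that is close to $\P_1$ in total variation and yet gives no convex set much more mass than $\P_0$ does.

Throughout, $\eps\le1/3$ and $\sigma\le1$. We write $G(f):=\int f\,dG$, let $\phi:=\Phi'$ and $\Psi:=2\Phi-1$, and let $Z,Z'$ be independent standard normal variables. Convex sets are assumed Borel. Log-concave functions are nonnegative and may vanish.

\subsection{Reduction to one dimension}

\begin{lem}\label{lem:tensor}
Let $G$ be a distribution on $\R$, and let $\Theta:[0,1]\to[0,\infty)$ be continuous with $\Theta(0)=0$. Suppose that $1\le\Theta(1)$ and that $G(\Theta\circ f)\le\Theta(P(f))$ for every log-concave $f:\R\to[0,1]$. Then $G^n(K)\le\Theta(P^n(K))$ for every $n$ and every convex $K\subset\R^n$. The same holds with all three inequalities reversed.
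\end{lem}

\begin{proof}
For $n=1$, take $f$ to be the indicator of $K$. For $n>1$, let $K_x:=\{y\in\R^{n-1}:(x,y)\in K\}$ and $f(x):=P^{n-1}(K_x)$. By Pr\'ekopa's theorem \cite{prekopa}, a marginal of a log-concave function is log-concave, so $f$ is log-concave. By induction,
\[
G^n(K)=\int G^{n-1}(K_x)\,G(dx)\le G(\Theta\circ f)\le\Theta(P(f))=\Theta(P^n(K)).
\]
The reversed statement has the same proof.
\end{proof}

We first dispose of $K_0$. Anderson's inequality \cite{anderson} would do this for symmetric sets, and a recent result of Fogarty \cite{fogarty} for closed sets of Gaussian measure at least $1/2$. The following covers all cases.

\begin{lem}\label{lem:accept}
Every convex $K\subset\R^n$ satisfies $\P_1(K)\ge\P_0(K)^{1+2\eps}$. Consequently, $\P_1(K^c)\le(1+2\eps)\P_0(K^c)$.
\end{lem}

\begin{proof}
Let $f:\R\to[0,1]$ be log-concave, and set $h:=f^{1+2\eps}$ and $g:=\sqrt h$. The variables $V_\pm:=\sigma Z\pm\sqrt{1-\sigma^2}Z'$ are standard normal with midpoint $\sigma Z$. Hence
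\[
Q(h)\ge\E[g(V_+)g(V_-)]\ge P(g)^2-\operatorname{Var}(g(Z))=2P(g)^2-P(h).
\]
The inequality of arithmetic and geometric means, followed by H\"older's inequality, gives
\[
F(h)\ge(1-2\eps)P(h)+2\eps P(g)^2\ge P(h)^{1-2\eps}P(g)^{4\eps}\ge P(f)^{1+2\eps}.
\]
Apply the reversed form of Lemma~\ref{lem:tensor} with $\Theta(u)=u^{1+2\eps}$. The second claim follows by Bernoulli's inequality.
\end{proof}

\subsection{A surrogate alternative}

Let $m:=\E|Z|=\sqrt{2/\pi}$ and $b:=m/(1-m^2)$, and define
\begin{equation}\label{nu}
\mu(dx):=Q(dx)+b\,(|x|-1/m)\,P(dx),\qquad \nu:=P+\eps\mu .
\end{equation}
The signed measure $\mu$ has total mass zero, and $b/m<3$, so $\nu$ is a probability distribution. Let $d_n$ be the total variation distance between $\P_1$ and $\nu^n$. By Lemma~\ref{lem:accept}, every test of the form \eqref{R} satisfies
\begin{equation}\label{basic}
\P_1(R)\le\P_0(K_0^c)+\sum_{j=1}^M\nu^n(K_j)+2\eps+d_n .
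\end{equation}

\begin{lem}\label{lem:tv}
If $\eps\sqrt n\to c\in[0,\infty)$, then $d_n\to2\Phi(\tau/2)-1$, where $\tau:=c\sqrt{2/(\pi-2)}$. In particular, $d_n\to0$ under \eqref{param}.
\end{lem}

\begin{proof}
Since $1-b/m=-bm$, we have $d\nu/dF=1+\eps w$ with $w(x):=b(|x|-m)\frac{dP}{dF}(x)$. As $dP/dF\le2$, the function $w$ is bounded from below and each of its moments under $F$ is bounded, uniformly in $n$. We have $F(w)=0$. Also $dF/dP\to1$ in $L^1(P)$, so that by dominated convergence
\[
F(w^2)=b^2\int(|x|-m)^2\frac{dP}{dF}\,dP\to b^2(1-m^2)=\frac2{\pi-2}.
\]
Under $\P_1$, a Taylor expansion, Lyapunov's theorem and Chebyshev's inequality now give
\[
\Lambda:=\sum_i\log(1+\eps w(X_i))=\eps\sum_iw(X_i)-\frac{\eps^2}2\sum_iw(X_i)^2+O_{\P}(n\eps^3)\ \Rightarrow\ \cN(-\tau^2/2,\tau^2).
\]
Therefore $d_n=\E_1(1-e^\Lambda)_+\to\E(1-e^{\tau Z-\tau^2/2})_+=2\Phi(\tau/2)-1$.
\end{proof}

The next lemma is the main step. When a log-concave function is close to a constant, its integral against $\mu$ is at most of second order in the deviation, uniformly in $\sigma$.

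\begin{lem}\label{lem:key}
There is an absolute constant $C$ such that, for every log-concave $h:\R\to[0,\infty)$ with $P(h)=1$, and with $D:=-2\log P(\sqrt h)\ge0$,
\[
\mu(h)\le\Gamma(D):=CD+\min\{C(e^D-1),\,1/\sigma\}.
\]
\end{lem}

\begin{proof}
All implicit constants in this proof are absolute. We begin with pointwise bounds on $h$. By the Cauchy--Schwarz inequality,
\[
P(|h-1|)=P\big(|\sqrt h-1|(\sqrt h+1)\big)\le2\sqrt{1-e^{-D}}\le2\sqrt D .
\]
The density of $(y+Z)/2$ with respect to $P$ is $q_y(x):=2\phi(2x-y)/\phi(x)\le2e^{y^2/6}$. Taking expectations in $\sqrt{h(y)h(Z)}\le h((y+Z)/2)$ gives
\begin{equation}\label{upper}
\sqrt{h(y)}\,e^{-D/2}\le P(hq_y)\le\min\big\{2e^{y^2/6},\ 1+4e^{y^2/6}\sqrt D\big\}.
\end{equation}
In the other direction,
\[
h(y)\ge\min\{h(y+v),h(y-v)\}\ge1-|h(y+v)-1|-|h(y-v)-1|,
\]
and integrating over $v\in[0,1]$ gives $h(y)\ge1-2\sqrt D/\phi(3)$ for $|y|\le2$. Hence there are absolute constants $C_0,D_0>0$ such that
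\begin{equation}\label{flat}
D\le D_0\quad\Longrightarrow\quad|\log h|\le C_0\sqrt D\le1/2\ \text{ on }[-2,2].
\end{equation}

\medskip\noindent{\em Case $D\le D_0$.}
Let $\mu_0$ be defined as $\mu$, with the point mass at zero in place of $Q$. It is symmetric, and it integrates both $1$ and $|x|$ to zero. Thus $\mu_0(e^{\theta|x|})=O(\theta^2)$ for $|\theta|\le1$.

Let $\theta_\pm:=m\log(h(\pm1/m)/h(0))$. As $1<1/m<2$, \eqref{flat} gives $|\theta_\pm|\le2C_0\sqrt D\le1$. Define $\tilde h(x):=h(0)e^{\theta_\pm|x|}$ for $\pm x\ge0$. This function agrees with $h$ at $0$ and $\pm1/m$. By concavity of $\log h$, we have $h\ge\tilde h$ for $|x|\le1/m$ and $h\le\tilde h$ for $|x|\ge1/m$. So $(|x|-1/m)(h-\tilde h)\le0$ everywhere, and
\[
\mu_0(h)\le\mu_0(\tilde h)=\frac{h(0)}2\big[\mu_0(e^{\theta_+|x|})+\mu_0(e^{\theta_-|x|})\big]=O(D).
\]
Let $\theta\in[\theta_+,-\theta_-]$ be a supergradient of $\log h$ at zero. Then $h(x)\le h(0)e^{\theta x}$, whence $Q(h)\le h(0)e^{\theta^2/2}=h(0)+O(D)$. Therefore $\mu(h)=\mu_0(h)+Q(h)-h(0)\le O(D)$.

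\medskip\noindent{\em Case $D>D_0$.}
We use $\mu(h)\le Q(h)+bP(|x|h)$. By \eqref{upper}, $h(y)\le4e^{D+y^2/3}$, so that $Q(h)\le4\sqrt3\,e^D=O(e^D-1)$. We also have $Q(h)\le1/\sigma$, because $dQ/dP\le1/\sigma$. Finally, Jensen's inequality for the distribution $h\,dP$ gives
\[
P(|x|h)\le\log P(e^{|x|}h)\le D+\log\big(4P(e^{|x|+x^2/3})\big)=O(D).\qedhere
\]
\end{proof}

We will apply the lemma to powers of a log-concave $f:\R\to[0,1]$. Let $u:=P(f)$. Since $\nu\ll P$, the case $u=0$ is trivial when checking the condition of Lemma~\ref{lem:tensor} for $G=\nu$, so assume $u>0$. For $a\in(0,1)$, the function $h=f^a/P(f^a)$ has $D$ equal to
\[
D_a:=\log\big(P(f^a)/P(f^{a/2})^2\big).
\]
The convex function $t\mapsto\log P(h^t)$ equals $-D_a/2$ at $t=1/2$ and $0$ at $t=1$. It is therefore at least $(1/a-1)D_a$ at $t=1/a$, which means that
\begin{equation}\label{gain}
P(f^a)\le u^ae^{-(1-a)D_a}.
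\end{equation}
Lemma~\ref{lem:key} gives $\nu(f^a)\le P(f^a)(1+\eps\Gamma(D_a))$, and so
\begin{equation}\label{criterion}
\eps\Gamma(D_a)\le(1-a)D_a\quad\Longrightarrow\quad\nu(f^a)\le u^a .
\end{equation}

\subsection{Below the extremes boundary}

When $\gamma<\beta$, the order of a test is best measured by
\[
\lambda:=\frac{\eps\log M}{\sigma\log(1/\sigma)}=\frac{\log M}{\gamma\,n^{\beta-\gamma}\log n}.
\]

\begin{thm}\label{thm:below}
Consider \eqref{problem} under \eqref{param} with $\gamma<\beta$. If $\lambda\to0$, then $\risk(M)\to1$. Moreover, for any $M$, and any $\alpha$ with $\log(1/\alpha)\le n^{o(1)}$,
\[
\pow(M,\alpha)\le\alpha\,e^{(1+o(1))\lambda}+o(1).
\]
\end{thm}

\begin{proof}
The ratio $\min\{C(e^D-1),1/\sigma\}/D$ is largest where the two terms in the minimum coincide. Hence $\eps\Gamma(D)\le\kappa D$ for all $D\ge0$, where
\[
\kappa:=C\eps+\frac{\eps}{\sigma\log(1+1/(C\sigma))}\sim\frac\eps{\sigma\log(1/\sigma)}\to0 .
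\]
Once $\kappa<1$, \eqref{criterion} with $a=1-\kappa$ and Lemma~\ref{lem:tensor} give
\[
\nu^n(K)\le\P_0(K)^{1-\kappa}\qquad\text{for every convex }K\subset\R^n.
\]
We insert this in \eqref{basic}, bound $\P_0(K_0^c)$ by $\P_0(K_0^c)^{1-\kappa}$, and use the concavity of $u\mapsto u^{1-\kappa}$, to get
\begin{equation}\label{bound1}
\P_1(R)\le(M+1)^\kappa\,\ell(R)^{1-\kappa}+2\eps+d_n .
\end{equation}
Here $d_n\to0$ and $M^\kappa=e^{(1+o(1))\lambda}$. If $\lambda\to0$, the right-hand side is $\ell(R)+o(1)$ uniformly over $\ell(R)\le1$, which proves the first claim. The second follows because $(2/\alpha)^\kappa\to1$ and $\pow(M,\alpha)\le1$.
\end{proof}

\subsection{Above the extremes boundary}

When $\gamma>\beta$, the slab $\{|x_1|\le\sigma\}$ has probability of order $\eps$ under the alternative and $o(\eps)$ under the null. We show that no convex set does much better under the surrogate.

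\begin{thm}\label{thm:above}
Consider \eqref{problem} under \eqref{param}, with any $\gamma>0$. If $M=o(n^\beta)$, then $\risk(M)\to1$.
\end{thm}

\begin{proof}
Set
\[
L:=\tfrac12\log(1/\eps),\quad s:=1/L,\quad r:=1-2C\sqrt\eps,\quad B:=b+\sigma^{-s},\quad A:=4B\eps .
\]
Note that $B$ is bounded, since $\log(1/\sigma)=O(L)$. Take $n$ large enough that $L\ge2$, $s\le r/2$ and $A\le1$. We check the condition of Lemma~\ref{lem:tensor} for $G=\nu$ and $\Theta(u)=u^r+Au^s$. Let $f$, $u$ and $D_a$ be as above.

For $D\le L$, we have $\eps\Gamma(D)\le C\eps(1+e^L)D\le(1-r)D\le(1-s)D$. So if $D_r\le L$ and $D_s\le L$, then \eqref{criterion} applies to both exponents, and $\nu(\Theta\circ f)\le\Theta(u)$.

Otherwise, we claim that $P(f^s)\le u^s/e$. If $D_s>L$, this follows from \eqref{gain}, as $(1-s)L\ge1$. If $D_r>L$, then by Jensen's inequality
\[
P(f^s)\le P(f^{r/2})^{2s/r}=\big(P(f^r)e^{-D_r}\big)^{s/r}\le u^se^{-sD_r/r}\le u^s/e .
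\]
Next, for $a\in\{r,s\}$ we have $f^a\le f^s$, so that the Jensen and Cauchy--Schwarz inequalities give
\[
\mu(f^a)\le Q(f^s)+bP(|x|f^s)\le Q(f)^s+bP(f^{2s})^{1/2}\le Bu^s .
\]
Together with $P(f^r)\le u^r$, these bounds yield
\[
\nu(\Theta\circ f)\le u^r+Au^s/e+(1+A)B\eps u^s\le u^r+A(1/e+1/2)u^s\le\Theta(u).
\]

We conclude that $\nu^n(K)\le\P_0(K)^r+4B\eps$ for every convex $K$. As before, \eqref{basic} gives
\begin{equation}\label{bound2}
\P_1(R)\le(M+1)^{2C\sqrt\eps}\,\ell(R)^r+4BM\eps+2\eps+d_n .
\end{equation}
When $M\eps\to0$, the right-hand side is $\ell(R)+d_n+o(1)$ uniformly over $\ell(R)\le1$, and $d_n\to0$.
\end{proof}

\subsection{Between dense and sparse}

At $\beta=1/2$ the distance $d_n$ no longer vanishes, and its limit determines the best risk.

\begin{thm}\label{thm:critical}
Consider \eqref{problem} with $\eps=c/\sqrt n$ and $\sigma=n^{-\gamma}$, where $c,\gamma>0$ are fixed. Suppose either that $M=o(\sqrt n)$, or that $\gamma<1/2$ and $\log M=o(n^{1/2-\gamma}\log n)$. Then
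\[
\liminf_{n\to\infty}\risk(M)\ge2\Phi\big(-c/\sqrt{2\pi-4}\big).
\]
\end{thm}

\begin{proof}
The derivation of \eqref{bound2} only used $\eps\to0$ and $\log(1/\sigma)=O(\log(1/\eps))$, and that of \eqref{bound1} only used $\kappa<1$. Applying the former in the first case and the latter in the second, we get $\P_1(R)\le\ell(R)+d_n+o(1)$ uniformly in $R$. By Lemma~\ref{lem:tv}, $1-d_n\to2\Phi(-\tau/2)$, and $\tau/2=c/\sqrt{2\pi-4}$.
\end{proof}

\subsection{Without Bonferroni's method}

If the sets $K_j$ overlap heavily, the true level $\P_0(R)$ can be far below the nominal level. We can handle this for sets that are {\em sign-invariant}, meaning that membership depends only on $(|x_1|,\dots,|x_n|)$. This vector is a sufficient statistic, and all the tests in \cite{ah} are functions of it.

\begin{thm}\label{thm:joint}
Consider \eqref{problem} under \eqref{param} with $\gamma<\beta$. Suppose either that $\gamma>1/2$ and $\log M=o(n^{\beta-\gamma}\log n)$, or that $\gamma\le1/2$ and $\log M=o(n^{\beta-1/2})$. Then $\P_1(R)\le\P_0(R)+o(1)$, uniformly over tests \eqref{R} in which all the sets $K_j$ are sign-invariant.
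\end{thm}

\begin{proof}
The region $R$ is the disjoint union of $K_0^c$ and $\bigcup_{j\ge1}(K_0\cap K_j)$. By Lemma~\ref{lem:accept}, it suffices to treat a union $U=K_1\cup\dots\cup K_M$ of sign-invariant convex sets. Such sets, and hence $U$, are decreasing: if one contains $x$, it contains every $y$ with $|y_i|\le|x_i|$ for all $i$.

Let $Y_i:=|X_i|$, with $X\sim\P_1$. Take $\eta>0$ and $\omega\in(0,1/e)$ such that $\Delta:=\eta\omega$ satisfies $3\eps\le\Delta\le\sigma$. Let $\xi_1,\dots,\xi_n$ be iid Bernoulli with parameter $\rho:=3\eps/\Delta$, independent of $Y$, and set $W:=Y+\Delta\xi$.

We first show that $W_1$ is stochastically larger than $|Z|$. Let $H$ be the distribution function of $Y_1$. For $t\ge0$, using $1-\Psi(t)\le e^{-t^2/2}=\Psi'(t)/m$,
\[
H(t)-\Psi(t)\le\eps\Psi(t/\sigma)(1-\Psi(t))\le\frac\eps m\min\{1,t/\Delta\}\Psi'(t).
\]
On the other hand, as $\Psi'$ decreases on $[0,\infty)$,
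\[
H(t)-\P(W_1\le t)=\rho\,(H(t)-H(t-\Delta))\ge3\eps(1-\eps)\min\{1,t/\Delta\}\Psi'(t).
\]
Since $3(1-\eps)\ge1/m$, we get $\P(W_1\le t)\le\Psi(t)$. The coordinates of $W$ are independent and $U$ is decreasing, so
\begin{equation}\label{shrink}
\P\big(W/(1+\eta)\in U\big)\le\P_0\big(X/(1+\eta)\in U\big)\le\P_0(U)+\eta\sqrt n .
\end{equation}
The last step is Pinsker's inequality, the Kullback--Leibler divergence of $\cN(0,(1+\eta)^{-2})$ from $P$ being at most $\eta^2$.

We now bound the left-hand side from below. Discard the sets with $\P_1(K_j)\le1/(nM)$, whose union has probability at most $1/n$. For each remaining set, let $v^j:=\E[Y\mid Y\in K_j]$, which lies in $K_j$, and let $T_j:=\{i:v^j_i<\omega\}$. The density of $Y_1$ is at most $m(1+\eps/\sigma)$, which is eventually below 1. By Jensen's inequality,
\[
e^{-|T_j|}\le\E\Big[\exp\Big(-\sum_{i\in T_j}Y_i/\omega\Big)\ \Big|\ Y\in K_j\Big]\le nM\omega^{|T_j|},
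\]
so that $|T_j|\le\log(nM)/\log(1/(e\omega))$.

Given $Y$, suppose that it lies in a remaining set $K_j$. With conditional probability at least $1-\rho|T_j|$, the vector $\xi$ vanishes on $T_j$. In that case $W\le Y+\eta v^j$ coordinatewise. As $(Y+\eta v^j)/(1+\eta)\in K_j$ by convexity, we then have $W/(1+\eta)\in U$. Combined with \eqref{shrink}, this gives
\[
\P_1(U)\le\P_0(U)+\frac1n+\eta\sqrt n+\frac{3\eps\log(nM)}{\eta\omega\log(1/(e\omega))}.
\]
If $\gamma>1/2$, take $\omega=n^{-(\gamma-1/2)/2}$ and $\eta=\sigma/\omega$. If $\gamma\le1/2$, take $\omega=e^{-2}$ and let $\eta\sqrt n\to0$ slowly enough. In both cases $3\eps\le\Delta\le\sigma$ eventually, and the error terms vanish.
\end{proof}

\section{Matching tests}

We now exhibit tests that attain the bounds of Theorems~\ref{thm:below}--\ref{thm:critical}. They are all sign-invariant. Their purpose is to establish sharpness, and they are tuned with knowledge of $(\eps,\sigma)$.

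\subsection{The random boxes test}

This test draws subsets of the indices at random, and rejects if all the observations in one of them are close to zero.

\begin{prp}\label{prp:boxes}
Consider \eqref{problem} under \eqref{param} with $2\beta-1<\gamma<\beta$. If $\lambda$ is bounded away from zero and $\lambda+\log(1/\alpha)\le n^{o(1)}$, then
\[
\pow(M,\alpha)\ge1-\exp\big(-\alpha\,e^{(1-o(1))\lambda}\big)-o(1).
\]
\end{prp}

\begin{proof}
Let $t:=\sigma/\log n$ and $\delta:=\eps/\sigma$. The probabilities that $|X_1|\le t$ under the two hypotheses are
\[
p_0=\Psi(t)\sim mt,\qquad p_1=(1-\eps)p_0+\eps\Psi(1/\log n)=p_0\big(1+(1+o(1))\delta\big).
\]
Set $k:=\lfloor\log M/\log(1/p_0)\rfloor$ and $M':=\lfloor\alpha p_0^{-k}\rfloor\le M$. Then $k\sim\lambda/\delta$ grows like a positive power of $n$, so that $M'\sim\alpha p_0^{-k}$. The quantity $np_0\delta^2\asymp n^{1-2\beta+\gamma}/\log n$ also grows like a positive power of $n$. Hence
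\begin{equation}\label{small}
k=o(np_0\delta),\qquad\sqrt{np_1}=o(np_0\delta).
\end{equation}

Draw subsets $S_1,\dots,S_{M'}$ of $\{1,\dots,n\}$ of size $k$, independently and uniformly. Let $K_0:=\R^n$ and $K_j:=\{x:|x_i|\le t\text{ for all }i\in S_j\}$. Whatever the draw, the nominal level is $M'p_0^k\le\alpha$.

Let $N:=\#\{i:|X_i|\le t\}$. Under the alternative, \eqref{small} and Chebyshev's inequality provide a deterministic sequence $\zeta\to0$ such that $N-k\ge np_0(1+(1-\zeta)\delta)$ with probability tending to 1. Given any $X$ in this event, the sets $K_j$ contain $X$ independently of each other, each with probability
\[
\binom Nk\Big/\binom nk\ge\Big(\frac{N-k}n\Big)^k\ge p_0^k\,e^{(1-o(1))\lambda}.
\]
The probability that none of them contains $X$ is thus at most $\exp(-\alpha e^{(1-o(1))\lambda})$. The power averaged over the draw therefore satisfies the stated bound, and so does the power for some fixed draw.
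\end{proof}

Since $\pow(M,\alpha)$ is nondecreasing in $M$, the upper restriction on $\lambda$ is harmless. Suppose that $\alpha\to0$ with $\log(1/\alpha)\le n^{o(1)}$. Theorem~\ref{thm:below} and Proposition~\ref{prp:boxes} show that
\[
\pow(M,\alpha)\to
\begin{cases}
0&\text{if }\limsup\lambda/\log(1/\alpha)<1,\\
1&\text{if }\liminf\lambda/\log(1/\alpha)>1,
\end{cases}
\]
which is \eqref{threshold}. Letting $\alpha\to0$ slowly, we also get $\risk(M)\to0$ whenever $\lambda\to\infty$. This proves (a). It shows as well that Theorem~\ref{thm:joint} has the right order when $\max\{1/2,2\beta-1\}<\gamma<\beta$, which is the whole range in (a) if $\beta\ge3/4$.

\subsection{The minimum test}

Above its boundary, the extremes test only needs part of the sample. Together with Theorem~\ref{thm:above}, the following proves (b).

\begin{prp}
Consider \eqref{problem} under \eqref{param} with $\gamma>\beta$. If $M/n^\beta\to\infty$, then $\risk(M)\to0$.
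\end{prp}

\begin{proof}
Since $\sigma=o(\eps)$, we can choose $M'\le\min\{M,n\}$ with $M'\eps\to\infty$ and $M'\sigma\to0$. Reject when $\min_{i\le M'}|X_i|\le\sigma$. This is a convex test of order $M'$. Its nominal level is at most $M'\sigma\to0$, and its probability of Type II error is at most $(1-\eps\Psi(1))^{M'}\to0$.
\end{proof}

\subsection{The mean deviation test}

Tukey \cite{tukey} advocated the mean deviation over the standard deviation for estimating scale in a contaminated normal sample. Here it turns out to be the best convex statistic for detecting the contamination. Together with Theorem~\ref{thm:critical}, the following proves (c).

\begin{prp}
Consider \eqref{problem} with $\eps=c/\sqrt n$, $c>0$ fixed, and $\sigma\to0$. There is a test rejecting for small values of $\sum_i|X_i|$, and hence of order 1, whose sum of error probabilities tends to $2\Phi(-c/\sqrt{2\pi-4})$.
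\end{prp}

\begin{proof}
Let $S:=\sum_i(|X_i|-m)/\sqrt{n(1-m^2)}$. Under the null, $S\Rightarrow\cN(0,1)$. Under the alternative, its variance tends to 1 and its mean is $-cm(1-\sigma)/\sqrt{1-m^2}\to-\tau$, with $\tau$ as in Lemma~\ref{lem:tv}. By Lyapunov's theorem, $S\Rightarrow\cN(-\tau,1)$. The test that rejects when $S\le-\tau/2$ therefore has limiting risk $2\Phi(-\tau/2)$.
\end{proof}

The same computation gives the shift $-c/\sqrt2$ for the standardized chi-squared statistic. The ratio of the squared shifts, which is the relative efficiency, equals $4/(\pi-2)$. Without convexity one can do much better. The number of observations in $[-\sigma,\sigma]$ has a mean shift of order $\sqrt n$ and variance $o(n)$, so it yields a test with vanishing risk.

\section{Some open questions}

Two questions about calibration by the true level remain. For sign-invariant sets and $2\beta-1<\gamma<1/2$, Theorem~\ref{thm:joint} and Proposition~\ref{prp:boxes} only place the critical value of $\log M$ between the orders $n^{\beta-1/2}$ and $n^{\beta-\gamma}\log n$. For general convex sets, we do not know whether Theorem~\ref{thm:below} remains valid with $\P_0(R)$ in place of $\ell(R)$.

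\end{document}
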